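# Restarted Conjugate Gradient Iterative Hard Thresholding Can Recover Signals That NIHT Misses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In experiments, CGIHT Restarted recovers more vectors than Normalized Iterative Hard Thresholding (NIHT), yet its published guarantees are weaker. We ask whether the conjugate gradient memory, which is erased at every support change, can alter which supports are found. Working in exact arithmetic, we show that it can. For generic starts near the least squares solution on a support, the threshold for leaving that support is the *arithmetic* mean of the extreme Gram eigenvalues for NIHT, and at most their *geometric* mean for CGIHT Restarted. For sparsity in levels, we prove a guarantee for CGIHT Restarted that needs a small lower restricted isometry constant, and a small upper constant only on the unsaturated levels. Saturated levels may contribute a limited number of arbitrarily large eigenvalues. The guarantee holds for almost every such matrix, up to an exponentially small term. Finally, we amplify one direction in a saturated level of a Gaussian matrix. In a stated parameter range there is, with high probability, an open set of signals on which NIHT always fails and CGIHT Restarted succeeds almost everywhere.

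**INDEX TERMS** Compressed sensing, conjugate gradient iterative hard thresholding, greedy algorithms, sparsity in levels, spurious fixed points.

## I. INTRODUCTION

### A. SPEED AND RECOVERY

Given $A\in\mathbb R^{m\times n}$ and measurements $y=Ax+e$ of a sparse vector $x$, hard thresholding algorithms try to minimize
$$F(z)=\|y-Az\|^2$$
over a sparse model. NIHT [2] follows each steepest descent step by a threshold. CGIHT Restarted [3] takes conjugate gradient steps while the support is unchanged, and returns to steepest descent when it changes.

In [1], Blanchard extends both algorithms to sparsity in levels. With symmetric restricted isometry constants, his guarantees require $\delta_{3k}$ below about $0.22$ for NIHT and about $0.09$ for CGIHT Restarted. His experiments rank the algorithms in the opposite order.

It is not evident why their recovery regions should differ at all. On a fixed support, both algorithms approach the same least squares solution, and CGIHT Restarted discards its search direction on leaving. One might expect the same failures, reached sooner. We therefore ask: *does the conjugate gradient memory change what is recovered, or only how quickly?*

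### B. OUTLINE AND CONTRIBUTIONS

Section II recalls the model, the algorithms and earlier analyses. Section III identifies the *effective step size* with which CGIHT Restarted tests indices outside its support, and proves a sharp lower bound on its largest value. Theorem 1 then compares the local escape thresholds of the two algorithms, without any restricted isometry assumption. Theorem 2 is a global guarantee, for generic matrices and up to an exponentially small term, that permits an unbounded restricted condition number.

Section IV separates the algorithms, from their standard initialization, on Gaussian matrices with one amplified direction (Theorem 3). To our knowledge, this is the first proof that CGIHT Restarted recovers signals that NIHT does not. The theorems are proved in Appendix A.

### C. NOTATION

Norms are Euclidean or spectral. The vector $z_T$ agrees with $z$ on the index set $T$ and vanishes elsewhere. The columns of $A$ indexed by $T$ form $A_T$, and $G_T=A_T^*A_T$ acts on vectors supported on $T$. The residual is $r(z)=A^*(y-Az)$. When $T$ is understood and $G_T$ is invertible, $\hat x$ is the minimizer of $F$ among vectors supported on $T$, and $\lambda_-\le\lambda_+$ are the extreme eigenvalues of $G_T$.

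## II. GREEDY ALGORITHMS FOR SPARSITY IN LEVELS

### A. THE MODEL

**Definition 1 (Sparsity in Levels [4], [5]):** Partition $\{1,\dots,n\}$ into levels $S_j$, fix local sparsities $k_j\le|S_j|$, and let $k=\sum_j k_j$. Let $\Sigma_c$ be the set of vectors with at most $ck_j$ nonzeros in each $S_j$. Let $\Delta$ be the family of sets with exactly $k_j$ indices in each $S_j$.

A level is *saturated* if $k_j=|S_j|$, as is the coarsest level in the dyadic experiments of [1]. We write $Q$ for the union of the unsaturated levels. The set $\mathrm{DetectSupport}(w)\in\Delta$ indexes the $k_j$ largest magnitudes of $w$ in each level, with ties broken arbitrarily.

### B. THE ALGORITHMS

**Algorithm 1: CGIHT Restarted [1], [3].** Set $T^0=\mathrm{DetectSupport}(A^*y)$, $x^0=(A^*y)_{T^0}$ and $p^{-1}=0$. For $l=0,1,\dots$, with $T=T^l$, do

1. $r^l=r(x^l)$; halt if $r^l_T=0$.
2. $\beta^l=\|r^l_T\|^2/\|r^{l-1}_T\|^2$ if $l\geq1$ and $T^l=T^{l-1}$; otherwise $\beta^l=0$.
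3. $p^l=r^l+\beta^lp^{l-1}$.
4. $\alpha^l=\|r^l_T\|^2/\|Ap^l_T\|^2$.
5. $w=x^l+\alpha^lp^l$, $\;T^{l+1}=\mathrm{DetectSupport}(w)$, $\;x^{l+1}=w_{T^{l+1}}$.

NIHT is obtained by setting every $\beta^l=0$. If $r^l_T=0$, the step size is undefined. We supply no rescue step, and regard the iterates as constant after a halt. A *run* is a maximal block of consecutive iterations with the same $T^l$.

### C. EARLIER ANALYSES

The guarantees in [1], [2], [3], [5] require a bounded restricted condition number. So do the improved IHT bound of Zhao and Luo [6], and the analysis of Mukhopadhyay and Mukherjee [7], who retune a momentum method whenever a support repeats. In [8], Jain, Tewari and Kar allow large condition numbers by enlarging the working sparsity. We do not enlarge it.

Closest to our approach is [9], where Cartis and Thompson combine a descent argument with a test that excludes incorrect stable points; see also [10]. We follow that strategy. Their test for NIHT uses a step size no larger than the reciprocal of the largest restricted eigenvalue. The new ingredient here is that conjugate gradient runs contain longer steps.

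## III. EFFECTIVE STEP SIZES AND RECOVERY GUARANTEES

Consider a run on $T$ with first point $x_0$, where $G=G_T$ is invertible. Let $x_i,r_i,p_i,\alpha_i$ be the quantities obtained by holding the support at $T$ until the restricted residual vanishes, even if the run ends earlier.

We use the following standard facts [11], [12]. Put $g=(r_0)_T$ and $\mathcal K_i=\mathrm{span}\{g,\dots,G^{i-1}g\}$. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues in whose eigenspaces $g$ has a nonzero component.

- The point $x_i$ minimizes $F$ on $x_0+\mathcal K_i$, and $x_N=\hat x$.
- For $i\le N$, the vectors $(r_j)_T$, $j<i$, are an orthogonal basis of $\mathcal K_i$, and the vectors $(p_j)_T$, $j<i$, are a $G$-orthogonal basis.
- We have $x_i-\hat x=P_i(G)(x_0-\hat x)$, where $P_i$ has degree $i$, satisfies $P_i(0)=1$, and has all its roots in $[\lambda_-,\lambda_+]$.

For $i<N$, define the *effective step size*
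$$\gamma_i=\frac{\|(p_i)_T\|^2}{\|A(p_i)_T\|^2}\in\Big[\frac1{\lambda_+},\frac1{\lambda_-}\Big].$$
The next lemma applies the classical residual smoothing identity [11], [13] to the coordinates outside $T$.

**Lemma 1:** The minimizer $z_i$ of $\|r(z)_T\|$ on $x_0+\mathcal K_i$ is a convex combination of $x_0,\dots,x_i$. The vector thresholded in step $i$ of the run is
$$w=x_{i+1}+\gamma_i\,r(z_i)_{T^c}.\tag{1}$$
Moreover, with $W=\|A(x_{i+1}-z_i)\|$, $V=\|A(x_{i+1}-\hat x)\|$ and $Y=\|A(z_i-\hat x)\|$,
$$F(z_i)-F(x_{i+1})=W^2=Y^2-V^2\ge\gamma_i\lambda_-Y^2.\tag{2}$$

**Proof:** Let $\rho_j=\|(r_j)_T\|^2$ and $\pi_i=\sum_{j\le i}1/\rho_j$. Orthogonality of the restricted residuals gives $z_i=\pi_i^{-1}\sum_{j\le i}x_j/\rho_j$. Step 3 gives, in all $n$ coordinates,
$$p_i=\rho_i\sum_{j\le i}r_j/\rho_j=\rho_i\pi_i\,r(z_i).\tag{3}$$
Thus $\|(p_i)_T\|^2=\rho_i^2\pi_i$ and $\alpha_ip_i=\gamma_ir(z_i)$, which proves (1).

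The space $x_0+\mathcal K_{i+1}$ contains both $z_i$ and $z_i+\gamma_ir(z_i)_T$. The equalities in (2) follow from Pythagoras' theorem. Comparing $x_{i+1}$ with the second point gives $W^2\ge\gamma_i\|r(z_i)_T\|^2\ge\gamma_i\lambda_-Y^2$. □

A complete conjugate gradient process cannot keep all its effective steps short.

**Lemma 2:** Any $j$ of the numbers $\gamma_0,\dots,\gamma_{N-1}$ sum to at least the sum of the $j$ smallest of $1/\lambda_1,\dots,1/\lambda_N$. Furthermore,
$$\max_i\gamma_i\ge\frac1{\sqrt{\lambda_1\lambda_N}}.\tag{4}$$

**Proof:** The vectors $(p_i)_T/\|A(p_i)_T\|$ are a $G$-orthonormal basis of $\mathcal K_N$. Their Euclidean Gram matrix $\Gamma$ therefore has eigenvalues $1/\lambda_j$ and diagonal entries $\gamma_i$. The first claim follows because the eigenvalues of a symmetric matrix majorize its diagonal.

By (3), $\Gamma=D^{1/2}RD^{1/2}$, where $D=\mathrm{diag}(\gamma_i)$ and $R$ is positive definite with $R_{ij}=\sqrt{\pi_i/\pi_j}$ for $i\le j$. Let $Z$ have entries $Z_{i,i+1}=\sqrt{\pi_i/\pi_{i+1}}$ and zeros elsewhere. Then $R$ is the symmetric part of $X=(I+Z)(I-Z)^{-1}$. With $J=\mathrm{diag}((-1)^i)$, we have $JXJ=X^{-1}$. Hence, for any $v$ and $u=X^{-1}v$,
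$$\langle v,JRJv\rangle=\langle v,u\rangle=\langle u,Ru\rangle.$$
Since $\langle v,u\rangle^2\le\langle v,R^{-1}v\rangle\langle u,Ru\rangle$, we obtain $JRJ\preceq R^{-1}$. Thus $\lambda_{\max}(R)\lambda_{\min}(R)\le1$.

Finally, $\Gamma$ has the same eigenvalues as $R^{1/2}DR^{1/2}\preceq(\max_i\gamma_i)R$. The product of its extreme eigenvalues is therefore at most $(\max_i\gamma_i)^2$. □

The constant in (4) is sharp. Given $c\in(0,1)$, take $p_i=\sum_{j\le i}t_je_j$, where the $e_j$ are coordinate vectors and $t_j>0$ are chosen so that $\|p_i\|=c^{-i}$. Define $G^{-1}=\sum_{i<N}p_ip_i^*/\|p_i\|^2$. Then $G$ is tridiagonal with nonzero off-diagonal entries, and the $p_i$ are $G$-orthogonal. Up to scale, they are the conjugate gradient directions for $g=e_0$, and every $\gamma_i=1$. The extreme eigenvalues of $\Gamma=(c^{|i-j|})$ tend to $(1+c)/(1-c)$ and its reciprocal as $N\to\infty$ [14].

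Steepest descent, in contrast, can avoid long steps forever. The monotonicity behind this is due to Akaike.

**Lemma 3 ([15]):** For steepest descent on $T$, let $q_l$ be the normalized restricted residual, $\mu_l=1/\alpha^l$ and $\sigma_l=\|(G-\mu_lI)q_l\|$. If $\sigma_0>0$, the iteration never halts, and for all $l$,
$$\sigma_0^2\le(\lambda_+-\mu_l)(\mu_l-\lambda_-).\tag{5}$$

**Proof:** We have $\mu_l=\langle q_l,Gq_l\rangle$, and $q_{l+1}=-(G-\mu_lI)q_l/\sigma_l$ is orthogonal to $q_l$. Hence $\sigma_{l+1}\ge|\langle q_l,(G-\mu_{l+1}I)q_{l+1}\rangle|=\sigma_l$. Expanding $\langle q_l,(\lambda_+I-G)(G-\lambda_-I)q_l\rangle\ge0$ gives $\sigma_l^2\le(\lambda_+-\mu_l)(\mu_l-\lambda_-)$. □

We can now compare the algorithms near a least squares solution. Suppose $\hat x$ has no zero entry on $T$, and define
$$\tau=\max\left\{\frac{|r(\hat x)_i|}{|\hat x_j|}:\ i\notin T,\ j\in T,\ i\text{ and }j\text{ in the same level}\right\},$$
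with $\tau=0$ if there is no such pair. A thresholded gradient step of length $\alpha$ from $\hat x$ keeps $T$ if $\alpha\tau<1$ and leaves it if $\alpha\tau>1$.

In the next theorem only, the algorithms start from $T^0=T$ and an arbitrary $x^0$ supported on $T$. The start is *regular* if $r(x^0)_T$ has nonzero components in the eigenspaces of both $\lambda_-$ and $\lambda_+$. Almost every start is regular.

**Theorem 1 (Escape Thresholds):** Let $T\in\Delta$ satisfy $0<\lambda_-<\lambda_+$, and suppose $\hat x$ has no zero entry on $T$.

(a) If $\tau<(\lambda_-+\lambda_+)/2$, every neighborhood of $\hat x$ contains a nonempty open set of regular starts from which NIHT keeps $T$ forever and converges to $\hat x$.

(b) If $\tau>(\lambda_-+\lambda_+)/2$, NIHT leaves $T$ from every regular start.

(c) If $\tau>\sqrt{\lambda_-\lambda_+}$, CGIHT Restarted leaves $T$ from every regular start sufficiently close to $\hat x$.

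Leaving a support does not by itself imply recovery, because a long step may increase $F$. Sparsity in levels provides a setting in which this can be controlled: large eigenvalues may come from saturated levels, where no thresholding takes place. Suppose $0\le L<1$ and $U>0$ satisfy
$$\begin{aligned}\|Az\|^2&\ge(1-L)\|z\|^2&&\text{for all }z\in\Sigma_3,\\ \|Az\|^2&\le(1+U)\|z\|^2&&\text{for all }z\in\Sigma_3\text{ supported in }Q.\end{aligned}\tag{6}$$

**Theorem 2 (CGIHT Restarted):** Let $m\ge k+2$, $x\in\Sigma_1$ and $e\in\mathbb R^m$. The following holds for all $A$ outside a Lebesgue null set depending on $x$ and $e$. Suppose (6) holds with
$$\varepsilon=\frac{U+L}{1-L}\le\frac1{100}.$$
Suppose also that each $G_T$, $T\in\Delta$, has at most $d$ eigenvalues above $1+U$, for an integer $1\le d\le k/3$. Then the iterates of Algorithm 1 with $y=Ax+e$ satisfy
$$\limsup_{l\to\infty}\|x^l-x\|\le\mathcal E+\frac{101\|e\|}{\sqrt{1-L}},\qquad \mathcal E=\frac{4(\varepsilon/2)^{k-3d}\|y-Ax^0\|}{\sqrt{1-L}}.\tag{7}$$
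If $e=0$ and every nonzero entry of $x_Q$ exceeds $\mathcal E$ in magnitude, then $x^l\to x$.

By interlacing, the eigenvalue hypothesis is automatic when the saturated levels contain at most $d$ indices. The exceptional eigenvalues may be arbitrarily large, and they enter (7) only through the initial misfit. The constant $1/100$ has not been optimized. When the full upper restricted isometry constant is small, the guarantee in [1] is preferable.

## IV. GAUSSIAN MATRICES

Let $A_0$ have independent $N(0,1/m)$ entries. For a fixed $T$, as $k/m$ tends to a limit in $(0,1)$, the extreme Gram eigenvalues are asymptotic to $(1\pm\sqrt{k/m})^2$. The thresholds in Theorem 1 become
$$1+k/m\quad\text{for NIHT},\qquad 1-k/m\quad\text{for CGIHT Restarted}.$$
This agrees with the ordering observed in [1], although it does not determine either phase transition.

For a global separation, take two levels, the first saturated and the second with local sparsity $s$. Fix a unit vector $\xi$ supported on the first level and a gain $\theta\ge1$. Set
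$$A=A_0\Theta,\qquad\Theta=I+(\theta-1)\xi\xi^*,\qquad y=Ax.$$
For signals, "open" and "almost every" refer to the coordinate subspaces indexed by sets in $\Delta$.

**Theorem 3 (Separation):** There is an absolute constant $C$ such that each of the following holds with probability at least $1-1/n$.

(a) If $k\ge3$ and $m\ge Ck\log n$, then for almost every $x\in\Sigma_1$, CGIHT Restarted satisfies
$$\limsup_{l\to\infty}\|x^l-x\|\le5\cdot200^{3-k}\|y-Ax^0\|.$$

(b) Suppose
$$s\ge C\log n,\qquad Cks\le m\le n,\qquad Ck\log m\le\sqrt{sm},\qquad\theta^4\ge Cm.\tag{8}$$
Then there is a nonempty open set of signals, depending on $A$, such that NIHT stays on an incorrect support forever for every signal in the set, while CGIHT Restarted converges to $x$ for almost every $x$ in the set.

When the first level has one index, $A$ is a Gaussian matrix with a single rescaled column. The separation does not require a large column, however. Take $n=m^2$, $s\approx m^{1/3}$, $k_1\approx m^{0.6}$, $\theta^2=m^{0.55}$, and $\xi$ constant on the first level. Then (8) holds for large $m$, and with high probability all columns of $A$ have norm $1+o(1)$.

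## V. CONCLUSION

The conjugate gradient memory affects support selection, because it accumulates residuals outside the current support as well as on it. The resulting steps dislodge CGIHT Restarted from supports that trap NIHT. When a few large eigenvalues come from saturated levels, this yields a recovery guarantee that NIHT does not share.

Our results assume exact arithmetic and give no bound on the number of iterations. The signals in Theorem 3(b) depend on the matrix. Proving a gap between the average case phase transitions for unamplified Gaussian matrices remains open.

## APPENDIX A: PROOFS

### A. ESCAPE THRESHOLDS

**Proof of Thm. 1:** While the support is $T$, the iterates and their convex combinations lie in the ellipsoid $\|A(z-\hat x)\|\le\|A(x^0-\hat x)\|$. If NIHT keeps $T$, it is steepest descent and converges to $\hat x$.

(a) Choose $\mu$ with $\max\{\tau,\lambda_-\}<\mu<(\lambda_-+\lambda_+)/2$. The regular starts with $\sigma_0^2>(\lambda_+-\mu)(\mu-\lambda_-)$ form an open cone with vertex $\hat x$. It is nonempty, since an equal mixture of extreme eigenvectors gives $\sigma_0=(\lambda_+-\lambda_-)/2$. From such a start, (5) gives $\alpha^l<1/\mu$ for all $l$. As $\tau/\mu<1$, the support never changes if the ellipsoid is small enough.

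(b) Suppose NIHT keeps $T$. While both extreme components of the residual are nonzero, $1/\alpha^l$ lies strictly between $\lambda_-$ and $\lambda_+$. Hence neither component ever vanishes. Since the support never changes, $\limsup\alpha^l\le1/\tau<2/(\lambda_-+\lambda_+)$.

Consequently, there is $c<1$ such that $|1-\alpha^l\lambda|\le c(1-\alpha^l\lambda_-)$ for all large $l$ and all eigenvalues $\lambda>\lambda_-$. The normalized residual then approaches the eigenspace of $\lambda_-$. This gives $\alpha^l\to1/\lambda_-$, a contradiction.

(c) Let $i\notin T$ and $j\in T$ attain $\tau$. If the ellipsoid is small enough, any two of its points $z,z'$ satisfy $|r(z)_i|>\sqrt{\lambda_-\lambda_+}\,|z'_j|$. A regular start has $\lambda_1=\lambda_-$ and $\lambda_N=\lambda_+$. By (1) and (4), the support changes no later than the step with the largest effective step size. □

### B. TECHNICAL LEMMAS

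The first lemma shows that, generically, a run on an incorrect support cannot halt early.

**Lemma 4:** Fix $x\in\Sigma_1$ and $e$, and let $m\ge k+2$. For almost every $A$, each $T\in\Delta$ with $\mathrm{supp}(x)\not\subset T$ has the following properties.

(i) $r(\hat x)_j\ne0$ for all $j\notin T$.

(ii) Every run of Algorithm 1 on $T$ has $N=k$.

**Proof:** Write $a_i$ for the columns of $A$.

(i) The quantity $r(\hat x)_j$ is rational in $A$, so one nonzero value suffices. Choose $i_*\in\mathrm{supp}(x)\setminus T$, with $i_*=j$ if possible. Take $A_T$ injective. Let $a_j=a_{i_*}$ be a unit vector orthogonal to $e$ and to the range of $A_T$, and let all other columns outside $T$ vanish. Then $r(\hat x)_j=x_{i_*}\neq0$.

(ii) Fix a sequence $T^0,\dots,T^l=T$ that occurs for some matrix, with a run starting at iteration $l$. With these supports prescribed, $x^0,\dots,x^l$ are rational functions of $A$, and the recurrences are defined on a dense open set $\mathcal A$. Put $g=r(x^l)_T$. There are countably many such sequences, so it suffices to prove that
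$$\det[g,G_Tg,\dots,G_T^{k-1}g]\not\equiv0.\tag{9}$$

*Reduction to $g\not\equiv0$.* The characteristic polynomial of $G_T$ is irreducible over the field of real rational functions of $A$. Otherwise, Gauss's lemma would give a factorization into monic factors with coefficients polynomial in $A$. Let the nonzero rows of $A_T$ be those of $\mathrm{diag}(\sqrt1,\dots,\sqrt k)$ and the row $(\kappa,\dots,\kappa)$. The characteristic polynomial becomes $P(\lambda)-\kappa^2P'(\lambda)$, where $P(\lambda)=\prod_{i=1}^k(\lambda-i)$. This is irreducible in $\mathbb R[\lambda,\kappa]$, because $P$ and $P'$ are coprime and $P/P'$ is not a square.

It follows that $G_T$ has no proper nonzero invariant subspace over that field. Thus (9) holds provided $g\not\equiv0$.

*Proof that $g\not\equiv0$.* If $l=0$, then $g=(I-G_T)A_T^*y\not\equiv0$, since $x\neq0$. If $l\ge1$, choose $j\in T\setminus T^{l-1}$ and $i_*\in\mathrm{supp}(x)\setminus T$. Take orthonormal $u_1,u_2$ orthogonal to $e$, and set
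$$a_{i_*}=u_1,\qquad a_j=\tfrac34u_2+\kappa u_1.$$
Fix the other columns in $\{u_1,u_2\}^\perp$ so that any $k$ or fewer of them have Gram matrix $\succeq I$. Perturb this matrix by $O(\kappa^2)$ into $\mathcal A$, and let $\kappa\downarrow0$.

On every prescribed support, the Gram eigenvalues are bounded above and are at least $1/2$. By Lemma 1, all iterates remain bounded. We claim that each iterate $z$ satisfies
$$|z_{i_*}-x_{i_*}|\le|x_{i_*}|+O(\kappa).\tag{10}$$
This is clear when $i_*$ is outside the support. If $i_*\in T^0$, its initial value is $x_{i_*}+O(\kappa)$. Whenever it enters later, (1) gives it the value $\gamma x_{i_*}+O(\kappa)$ with $0<\gamma\le2$.

During a run containing $i_*$, row $i_*$ of the Gram matrix equals that of $I$ up to $O(\kappa)$, and the least squares solution has entry $x_{i_*}+O(\kappa)$. Thus, up to $O(\kappa)$, the error in this coordinate is its value at the start of the run multiplied by $P_i(1)$. The roots of $P_i$ are at least $1/2$, so its coefficients are bounded and $|P_i(1)|\le1$. This proves (10), also for convex combinations of iterates.

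Let $\gamma$ and $z$ be given by Lemma 1 for iteration $l-1$. Since $j\notin T^{l-1}$, we have $z_j=0$ and $\gamma\le1+O(\kappa^2)$. With $\hat x$ the least squares solution on $T$,
$$x^l_j=\gamma\big(\tfrac9{16}x_j+\kappa(x_{i_*}-z_{i_*})\big)+O(\kappa^2),\qquad \hat x_j=x_j+\tfrac{16}9\kappa x_{i_*}+O(\kappa^2).$$
Whether or not $x_j=0$, (10) gives $|x^l_j|<|\hat x_j|$ for small $\kappa$. Hence $x^l\ne\hat x$ and $g\not\equiv0$. □

For the rest of this subsection and the next, assume the hypotheses of Theorem 2. Dividing $A$, $y$ and $e$ by $\sqrt{1-L}$, while retaining $x^0$ and $T^0$, does not change the iterates. We may therefore take the constants in (6) to be $1$ and $1+\varepsilon$. Put $\eta=\|e\|$ and $H=A^*A-I$, and fix $T_*\in\Delta$ containing $\mathrm{supp}(x)$.

On a union of three sets from $\Delta$, the form $H$ is positive semidefinite. If $a,b$ are supported on such a union and $b$ is supported in $Q$, the Cauchy–Schwarz inequality for this form and (6) give
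$$\|a\|\le\|Aa\|,\qquad\|Ab\|\le1.005\|b\|,\qquad|\langle a,Hb\rangle|\le0.1\|Aa\|\|b\|.\tag{11}$$

For $T\in\Delta$, let $M=x_{T^c}$ and $h=\hat x-x_T$, so that $\hat x-x=h-M$. Note that $M$ is supported in $Q$. The normal equations give $\|Ah\|^2=\langle h,HM\rangle+\langle Ah,e\rangle$, whence
$$\|Ah\|\le0.1\|M\|+\eta.\tag{12}$$
Let $z$ be supported on $T$, and let $\Omega=T\cup T_*\cup T'$ with $T'\in\Delta$. Since $r(z)=(x-z)+H(x-z)+A^*e$, (11) also gives
$$\|r(z)_{\Omega\setminus T}-M\|\le0.1\|A(z-x)\|+1.005\eta.\tag{13}$$

**Lemma 5:** Suppose an iteration changes the support from $T$ to $T'$ and produces $x'$. Let $\gamma,z,W$ be as in Lemma 1. Put $t=1/\gamma-1\geq0$ and $b=\gamma r(z)_{T'\setminus T}$.

(i) If $t\ge0.11$, then $F(x')\le F(z)-0.03(W^2+t\|b\|^2)$.

(ii) If $t<0.11$, then $\sqrt{F(x')}\le0.93\sqrt{F(z)}+5\eta$.

**Proof:** Write $x^+=w_T$, and let $V,Y$ be as in Lemma 1.

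(i) Put $a=x^+_{T\setminus T'}$, so that $x'=x^++b-a$. Both $a$ and $b$ are supported in $Q$, and thresholding gives $\|a\|\le\|b\|$. By (2), $V^2\le tW^2$. Therefore (11) gives
$$\begin{aligned}\langle r(x^+),b\rangle&=\langle r(z),b\rangle-\langle x^+-z,Hb\rangle\ge(1+t)\|b\|^2-0.1W\|b\|,\\ \langle r(x^+),a\rangle&=\langle A(\hat x-x^+),Aa\rangle\le1.005\sqrt t\,W\|b\|,\\ \|A(b-a)\|^2&\le2.02\|b\|^2.\end{aligned}$$
Expand $F$ about $x^+$ and put $B=\sqrt t\,\|b\|$. Using $t\ge0.11$,
$$\begin{aligned}F(x')-F(z)&\le-W^2-(2t-0.02)\|b\|^2+2(0.1+1.005\sqrt t)W\|b\|\\&\le-W^2-1.818B^2+2.614\,WB.\end{aligned}$$
The claim follows from $2.614\,WB\le0.96W^2+1.78B^2$.

(ii) Here $1-\gamma\le0.1$, so (2) gives $V^2\le0.1Y^2$. Put $R=\sqrt{F(z)}$. Then $R^2=Y^2+F(\hat x)$, and
$$\|M\|\le\|\hat x-x\|\le\sqrt{F(\hat x)}+\eta\le R+\eta.$$
Split $(w-x)_\Omega=f+g$, where $f=x^+-x_T$ and $g=\gamma r(z)_{\Omega\setminus T}-M$. By (12), (13) and Cauchy–Schwarz,
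$$\begin{aligned}\|Af\|&\le\sqrt{0.1}\,Y+0.1\sqrt{F(\hat x)}+1.1\eta\le0.332R+1.1\eta,\\ \|g\|&\le0.1\|M\|+0.1(R+\eta)+1.005\eta\le0.2R+1.21\eta.\end{aligned}$$
The supports of $f$ and $g$ are disjoint, so thresholding gives
$$\|w_{\Omega\setminus T'}\|\le\|w_{\Omega\setminus T_*}\|\le\|f+g\|\le0.388R+1.64\eta.$$
Finally, $x'-x=f+g-w_{\Omega\setminus T'}$, and the last two terms are supported in $Q$. Hence
$$\|A(x'-x)\|\le0.332R+1.1\eta+1.005(0.588R+2.85\eta)\le0.93R+4\eta.\qquad\square$$

### C. CGIHT

**Proof of Thm. 2:** Exclude the null set of Lemma 4. Let $R_\nu$ be the value of $\sqrt F$ at the first point of run $\nu$. All points $x_i,z_i$ of that run have $\sqrt F\le R_\nu$. By Lemma 5,
$$R_{\nu+1}\le\max\{R_\nu,\ 0.93R_\nu+5\eta\}.$$
If some $R_\nu\le100\eta$, this bound persists, and all later iterates satisfy $\|x^l-x\|\le101\eta$. Assume instead that every $R_\nu>100\eta$. Then $R_\nu$ is nonincreasing, and a change of type (ii) in Lemma 5 gives $R_{\nu+1}\le0.98R_\nu$.

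*Infinitely many runs.* If $R_\nu\to0$, then $\eta=0$ and $x^l\to x$. Suppose $R_\nu\to R_\infty>0$. All but finitely many changes are then of type (i), so $W\to0$ and $b\to0$ along the changes. Since $\Delta$ is finite, $\gamma$ is bounded below, and (2) gives $Y\to0$.

Pass to a subsequence with the same departing support $T$ and a common entering index $j$. Along it, $z\to\hat x$. Thus $r(\hat x)_j=0$ and $F(\hat x)\ge R_\infty^2>\eta^2$. The latter inequality implies $\mathrm{supp}(x)\not\subset T$, contradicting Lemma 4(i).

*Finitely many runs.* The last run halts at $\hat x$ on some $T$. If $M=0$, then $\|\hat x-x\|\le\eta$ by (12). Otherwise, Lemma 4(ii) shows that this run takes $k$ steps.

By Lemma 2, its last $2d$ effective step sizes sum to at least $d/(1+\varepsilon)$. Hence $\gamma_i\ge0.495$ for some $i\ge k-2d$. As in the classical treatment of outlying eigenvalues [16], consider
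$$\Pi(\lambda)=\Big(1-\frac{2\lambda}{2+\varepsilon}\Big)^{k-3d}\prod_{\lambda_j>1+\varepsilon}\Big(1-\frac\lambda{\lambda_j}\Big).$$
It has degree at most $i$, equals $1$ at zero, and vanishes at the outlying eigenvalues. On $[1,1+\varepsilon]$, its magnitude is at most $(\varepsilon/2)^{k-3d}$. The minimizing property of $z_i$ gives
$$Y\le\|r(z_i)_T\|\le\|\Pi(G_T)G_T(\hat x-x_0)\|\le1.005(\varepsilon/2)^{k-3d}\|y-Ax^0\|.\tag{14}$$

The support does not change in step $i$. Thus (1) and (12) give
$$0.495\|r(z_i)_{T_*\setminus T}\|\le\|(x_{i+1})_{T\setminus T_*}\|\le\|x_{i+1}-x_T\|\le Y+0.1\|M\|+\eta.$$
On the other hand, $\|A(z_i-x)\|\le Y+1.105\|M\|+\eta$, so (13) gives
$$\|r(z_i)_{T_*\setminus T}\|\ge0.8895\|M\|-0.1Y-1.105\eta.$$
Together these imply $0.34\|M\|\le1.05Y+1.55\eta$. By (12) and (14),
$$\|\hat x-x\|\le1.1\|M\|+\eta\le3.4Y+7\eta\le\mathcal E+7\eta.$$
Undoing the normalization proves (7). If $e=0$, then $\|M\|\le\|\hat x-x\|\le\mathcal E$. The assumption on the entries of $x_Q$ then forces $M=0$, and so $\hat x=x$. □

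### D. THE SEPARATION

We use the following bound [17, Thm. 9.26]. With probability at least $1-2e^{-mt^2/2}$, the singular values of $p\le m$ fixed columns of $A_0$ lie within $\sqrt{p/m}+t$ of $1$.

**Proof of Thm. 3(a):** By a union bound, with the required probability $A_0$ has restricted isometry constant at most $1/201$ on $\Sigma_3$. The map $\Theta$ preserves $\Sigma_3$, does not decrease norms, and fixes $\xi^\perp$. Hence the hypotheses of Theorem 2 hold with $L=U=1/201$ and $d=1$.

The exceptional pairs $(A,x)$ in Lemma 4 form a countable union of semialgebraic sets. By Fubini's theorem, for almost every $A$ the conclusions of Theorem 2 hold for almost every $x$. □

**Proof of Thm. 3(b):** Both algorithms commute with orthogonal changes of coordinates within a saturated level, and such changes preserve the law of $A_0$. We may thus assume $\Theta=\mathrm{diag}(\theta,1,\dots,1)$.

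Let $c_i$ be the columns of $A_0$, and put $\delta=\sqrt{k/m}$ and $E=\delta\sqrt s$. Implied constants are absolute, and $C$ is chosen last.

*Step 1: The matrix.* In the second level, fix a set $K$ of $s-1$ indices and another index $j$. Set
$$T=S_1\cup K\cup\{j\},\qquad v_i=\mathrm{sign}\langle c_i,c_j\rangle\ \ (i\in K),\qquad\zeta=\sum_{i\in K}|\langle c_i,c_j\rangle|.$$
For $i\notin T$, let $\phi_i$ be the coefficient of $c_j$ in the least squares fit of $c_i$ by the columns in $T$. With probability at least $1-1/n$, the event from part (a) holds together with the following.

1. The Gram matrix of the $c_i$ indexed by $T$ and any two further indices is $I+O(\delta)$.
2. $s/(2\sqrt m)\le\zeta\le2s/\sqrt m$.
3. $|\langle c_i,\sum_{i'\in K}v_{i'}c_{i'}\rangle|\le\zeta/10$ for all $i\notin T$.
4. $|\phi_{i_*}|\ge1/\sqrt m$ for some $i_*\notin T$.

Item 1 follows from the singular value bound with $t=\delta$ and a union bound. For item 2, condition on $c_j$, so that $\zeta$ is a sum of independent absolute values of Gaussians. For items 3 and 4, condition on the columns in $T$. The inner products in item 3 are centered Gaussians of variance $O(s/m)$. The $n-k\ge s$ variables $\phi_i$ are independent centered Gaussians of variance at least $1/(2m)$. The total failure probability is $O(n^2e^{-cs})$ for an absolute $c>0$, which suffices by (8).

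By (8) and item 2,
$$\zeta\le2E\le2C^{-1/2},\qquad\delta E\log m\le2\zeta/C.\tag{15}$$
By item 1, every $h$ supported on $T\cup\{i_*\}$ satisfies
$$\|h\|=O(\|Ah\|),\qquad(A^*Ah)_i=h_i+O(\delta\|Ah\|)\quad(i\ne1).\tag{16}$$

*Step 2: The signal.* Put $v_{i_*}=(\zeta/2)\,\mathrm{sign}\,\phi_{i_*}$, and let $v$ vanish outside $K\cup\{i_*\}$. Let $x$ agree with $v$ except in its first coordinate, which we now choose. For every choice, the least squares solution on $T$ satisfies
$$\zeta/(2\sqrt m)\le\hat x_j=v_{i_*}\phi_{i_*}=O(\delta\zeta).\tag{17}$$

Parametrize $x_1$ by $\omega=\langle c_1,y\rangle$. Consider $|\omega|\le C_1E/\theta^2$, where $C_1$ is a large absolute constant. Then $y=A_0v+O(E)c_1$. Let $\tilde x=(A^*y)_T$ and $A'=A_{T\setminus\{1\}}$. Since $A\tilde x=\theta^2\omega c_1+A'A'^*y$, item 1 gives
$$\|y-A\tilde x\|=O(E).\tag{18}$$
Write $r(\tilde x)_T=(g_1,g')$, separating the first coordinate. Then $\|g'\|=O(E)$ and
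$$g_1=\theta\big(\omega-\theta^2\|c_1\|^2\omega-\langle A'^*c_1,A'^*y\rangle\big).$$
The last inner product is $O(E)$, with a constant independent of $C_1$ once $C$ is large. At the two endpoints of the interval for $\omega$, the values of $g_1$ therefore have opposite signs and magnitudes at least $\theta E>\|g'\|$. By continuity, we can choose $\omega$ with $g_1=\|g'\|$.

In the second level, the entries of $A^*y$ are $\pm1+O(E)$ on $K$ and $\zeta+O(\delta E)$ at $j$. Elsewhere their magnitudes are at most $\zeta/10+\zeta/2+O(\delta E)<0.7\zeta$. Hence $T^0=T$ and $x^0=\tilde x$. By (17), $(x^0-\hat x)_j\ge\zeta/2$, so the restricted residual is nonzero.

*Step 3: All steps are short.* Let $x^l$ now denote steepest descent on $T$ from $x^0$. By item 1, $G_T$ has one eigenvalue $\lambda_+\in[\theta^2/2,2\theta^2]$, and the others are $1+O(\delta)$.

The vector $q_0$ of Lemma 3 has half its squared norm in the first coordinate, so $\mu_0\ge\theta^2/4$. The remaining coordinates of $G_Tq_0$ have norm $O(\theta)$. Consequently, $\sigma_0\ge\mu_0/\sqrt2-O(\theta)\ge\theta^2/8$, and (5) gives
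$$\alpha^l\le\lambda_+/\sigma_0^2=O(\theta^{-2})\quad\text{for all }l.$$
By (18) and descent, $\|A(x-x^l)\|=O(E)$. Using (15) and (16), we obtain
$$|\alpha^lr(x^l)_i|=O(\zeta/\theta^2)\quad(i\notin T),\qquad|x^l_i|\ge\tfrac12\quad(i\in K).\tag{19}$$

*Step 4: The incorrect entry survives.* Decompose $x^l-\hat x=f^l+h^l$, where $f^l$ lies in the top eigenspace of $G_T$ and $h^l$ is orthogonal to it. Both $\|Af^l\|$ and $\|Ah^l\|$ are $O(E)$. By (16), $\lambda_+f^l_j=f^l_j+O(\delta E)$. Hence $f^l_j=O(\zeta/\theta^2)$ and $h^0_j\ge\zeta/3$.

We have $h^l=P(G_T)h^0$, where $P(\lambda)=\prod_{i<l}(1-\alpha^i\lambda)$. Put $t=\sum_{i<l}\alpha^i$. For the eigenvalues $\lambda=1+O(\delta)$,
$$0<P(\lambda)\le e^{-t/2},\qquad P(\lambda)=P(1)e^{O(\delta t)}.$$
If $t\le4\log m$, then (15) gives $\delta t\le16/C$ and
$$h^l_j\ge P(1)\big(\zeta/3-O(\delta E\log m)\big)\ge0.$$
If $t>4\log m$, then $|h^l_j|=O(m^{-2})$. In both cases, (8) and (17) yield
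$$x^l_j\ge\frac\zeta{2\sqrt m}-O(\zeta/\theta^2)-O(m^{-2})\ge\frac\zeta{4\sqrt m}.$$
By (19) and $\theta^2\ge\sqrt{Cm}$, every entry on $K\cup\{j\}$ exceeds every candidate outside $T$ in magnitude. By induction, NIHT coincides with steepest descent on $T$ and never selects $i_*$.

*Step 5: An open set.* Steps 3 and 4 used only the upper bound (18), the lower bounds on $\hat x_j$ and $(x^0-\hat x)_j$, the sizes of the entries of $x$ on $K\cup\{i_*\}$, and the comparability of $|g_1|$ and $\|g'\|$. These persist, with slightly changed constants, for all nearby signals supported on $S_1\cup K\cup\{i_*\}$. So does the strict choice $T^0=T$. NIHT therefore fails throughout a neighborhood of $x$.

On a small enough neighborhood, the nonzero entries in the second level have magnitude at least $\zeta/3$. Meanwhile, (18) gives
$$\mathcal E=O(200^{3-k}E)=O(200^{3-k}\sqrt k\,\zeta)<\zeta/3.$$
By Theorem 2 and the Fubini argument in part (a), CGIHT Restarted converges to the true signal almost everywhere in this neighborhood. □
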